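# How Many Layers Does Control by Selecting Scoring Rules Need in Random Elections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-votes election, every voter ranks the $m$ candidates once in each of $t$ layers, and a chair assigns a rule to each layer. We ask how many layers the chair needs to make any candidate the unique winner of a typical election. The votes are independent and uniformly random, there are $n\ge m\ln^4m$ voters, $m\to\infty$, and the chair may select arbitrary positional scoring vectors. We prove that, with high probability: 1) if the winner is the candidate accepted by the most voters, then two layers are necessary and sufficient in the sum-model; 2) in the max-model and the min-model, for $n$ polynomial in $m$, there is a sharp threshold at $\ln m/\ln\ln m$ layers; 3) if the winner is the candidate with the largest total satisfaction, then seven layers let the chair elect whichever candidate it likes, and six do not. In the last setting, the probability that a given candidate can be elected tends to $0$, $1/2$ and $1$ for one, two and three layers.

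## 1 Introduction

Elections aggregate preferences, and their outcome depends on the rule as well as on the votes. This dependence is stronger when candidates are judged from several viewpoints, called layers. For example, the members of a jury may rank the entries separately by originality, feasibility and cost, and an organizer decides how each kind of ranking is converted into points. Jain and Talmon [9] studied committee selection with such layered preferences.

Wang, Zhou and Xu [20] turned the organizer's freedom into a control problem, *Multi-votes Election Control by Selecting Rules* (MECSR). A voter accepts a candidate if the sum, the maximum or the minimum of her satisfactions over the layers reaches a threshold. The chair wants enough voters to accept a special candidate $p$. They proved NP-hardness in all three models. Their analysis treats the satisfactions as arbitrary numbers and disregards the rivals of $p$, and they leave unique winners for future work.

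For a single layer, the effect of choosing a scoring rule is a classical subject. Saari [17] showed that specially constructed profiles have very many outcomes. Saari and Tataru [18] and Merlin, Tataru and Valognes [13] computed how often rules disagree in random elections with three candidates. Baumeister and Hogrebe [2] studied the complexity of designing a scoring vector under which a given candidate wins. For another attack, coalitional manipulation, Mossel, Procaccia and Rácz [14] described how power over a random election grows with the size of the coalition.

We ask the corresponding question for selecting rules: *how many layers does it take until the chair can elect anyone?* The question concerns the existence of a successful assignment, so hardness results do not answer it. To our knowledge it has not been considered before.

Table 1 summarizes the answer when all positional scoring rules are available. Although the three models are all NP-hard in [20], they differ greatly in this respect. We also treat the utilitarian variant of the sum-model, in which the satisfactions of all voters are added up. Its one-layer case concerns ordinary elections: with $n\ge m\ln^4m$ random voters, $m^{0.8898\ldots+o(1)}$ candidates are the unique winner under some scoring rule.

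**Table 1.** The number of layers needed to elect a candidate with high probability, for $n\ge m\ln^4m$ uniformly random voters. The lower bounds for Max and Min also assume $n\le m^{O(1)}$.

| Model | A given candidate | Every candidate | Reference |
|---|---|---|---|
| Sum | 2 | 2 | Theorem 1 |
| Max | $(1+o(1))\ln m/\ln\ln m$ | $(1+o(1))\ln m/\ln\ln m$ | Theorems 2, 3 |
| Min | $(1+o(1))\ln m/\ln\ln m$ | $(1+o(1))\ln m/\ln\ln m$ | Theorems 2, 3 |
| Total satisfaction | 3 | 7 | Theorem 4 |

Section 2 gives the definitions and tools, Section 3 proves the results, and Section 4 lists some open questions.

## 2 Preliminaries

An election has a set $C$ of $m$ candidates, $n$ voters and $t$ layers. The vote $v_i^j$ of voter $i$ in layer $j$ is a ranking of $C$, and $x_i^j(c)\in[m]=\{1,\dots,m\}$ is the position of $c$ in it. All $nt$ votes are independent and uniform (*impartial culture*). Throughout,
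$$L=\ln m,\qquad n\ge mL^4,\qquad m\to\infty,$$
and *whp* means with probability tending to $1$. Inequalities are asserted for sufficiently large $m$.

We call $x_i(c)=(x_i^1(c),\dots,x_i^t(c))$ a *point* of $c$. For $B\subseteq[m]^t$, let $\mu(B)=|B|/m^t$, and let $N_B(c)$ be the number of voters $i$ with $x_i(c)\in B$. Thus $N_B(c)\sim\mathrm{Bin}(n,\mu(B))$. Conditioning on $p$ means conditioning on all points of $p$.

### 2.1 Problem Definition

A *rule* is a real vector $r(1)\ge\dots\ge r(m)\ge0$. After seeing the votes, the chair assigns a rule $r_j$ to each layer $j$, and the satisfaction of $v_i^j$ with $c$ is $r_j(x_i^j(c))$. As in [20], voter $i$ *accepts* $c$ if the following quantity is at least a threshold $d>0$:

- **Sum-Model:** $\sum_j r_j(x_i^j(c))$;
- **Max-Model:** $\max_j r_j(x_i^j(c))$;
- **Min-Model:** $\min_j r_j(x_i^j(c))$.

> A candidate $p$ is **electable** if, under some assignment, more voters accept $p$ than accept any other candidate.
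>
> A candidate $p$ is **T-electable** if, under some assignment, $p$ is the unique maximizer of the total satisfaction $\sum_{i,j}r_j(x_i^j(c))$.

In the terms of MECSR, $p$ is electable if, for some assignment and some quota $\alpha$, it is the only candidate accepted by at least $\alpha$ voters. Rules can be rescaled, so the value of $d$ is irrelevant. Extra layers never hurt the chair, because a constant rule switches a layer off.

### 2.2 Probabilistic Tools

Let $\Phi$ be the standard normal distribution function, $|\cdot|$ the Euclidean norm, and $H(a,\mu)=a\ln\frac a\mu+(1-a)\ln\frac{1-a}{1-\mu}$. We use the following known results.

**(T1) Bernstein's inequality.** Suppose a sum of independent variables has variance at most $v$, and each variable is within $b$ of its mean. Then the sum exceeds its mean by $y$ or more with probability at most $\exp(-y^2/(2v+by))$.

**(T2) Negative association [10].** Suppose each event $E_c$ depends only on the positions of $c$, and the events are all increasing or all decreasing in these positions. Then $\Pr(\bigcap_{c\in C'}E_c)\le\prod_{c\in C'}\Pr(E_c)$ for $C'\subseteq C$. Hence the number of events that occur has variance at most its mean. If the mean tends to infinity, this number is whp $1+o(1)$ times its mean.

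**(T3) Klein–Rio inequality [11, Theorems 1.1 and 1.2].** Let $\Psi=\max_f\sum_if(X_i)$, where the $X_i$ are i.i.d. and $f$ ranges over finitely many centered functions with $|f|\le b$ and $\mathrm{Var}\sum_if(X_i)\le v$. Each of the events $\Psi\ge\mathbb E\Psi+y$ and $\Psi\le\mathbb E\Psi-y$ has probability at most $\exp(-y^2/(2v+4b\,\mathbb E\Psi+3by))$.

**(T4) Binomial tails [21].** If $X\sim\mathrm{Bin}(n,\mu)$, $0<\mu<1$ and $k\in\{0,\dots,n\}$, then both $\Pr(X\ge k)$ and $\Pr(X\le k)$ are at least $\Phi(-\sqrt{2nH(k/n,\mu)})$.

**(T5) Strong approximation [12].** The empirical distribution function $F_n$ of $n$ uniform points in $[0,1]$ can be coupled with a Brownian bridge $B^\circ$ so that, for absolute constants $K_1,K_2,K_3>0$ and all $y>0$,
$$\Pr\Big(\sup_u|\sqrt n(F_n(u)-u)-B^\circ(u)|>\frac{K_1\ln n+y}{\sqrt n}\Big)\le K_2e^{-K_3y}.$$

**(T6) Isotonic projection [16, Chapter 2].** Project a standard Gaussian vector in $\mathbb R^m$ onto the cone of nonincreasing vectors with sum zero. The squared norm of the projection is distributed as $\sum_{k=2}^m\delta_k\xi_k^2$, where all variables are independent, $\delta_k\sim\mathrm{Bernoulli}(1/k)$ and $\xi_k\sim N(0,1)$.

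We will design rules by looking at the points of $p$. The next lemma shows that this hardly biases the rivals.

**Lemma 1.** *Let $t\le L$, and let $\mathcal B$ be a deterministic family of $m^{O(1)}$ subsets of $[m]^t$. With probability at least $1-m^{-2}$, all $B\in\mathcal B$ and $c\ne p$ satisfy*
$$\big|\mathbb E[N_B(c)\mid p]-n\mu(B)\big|\le L^2\sqrt n/m .$$

*Proof.* Given $x_i(p)$, the point $x_i(c)$ is uniform on a set of measure $(1-1/m)^t\ge1-t/m$. So the variables $\Pr(x_i(c)\in B\mid x_i(p))$ are within $t/m$ of their mean $\mu(B)$. They are independent and do not depend on $c$. By Hoeffding's inequality, the claim fails for a given $B$ with probability at most $2e^{-L^4/(2t^2)}\le2e^{-L^2/2}$. A union bound finishes the proof. ∎

## 3 The Number of Layers Needed for Control

### 3.1 Control with Sum-Model

A *down-set* is a set of grid points that is closed under decreasing coordinates. With two layers, the chair can make any down-set the acceptance region. We use Dudley's discovery that planar white noise is unbounded on down-sets [6], a phenomenon also behind the lower bound for upright matching [19]. We include a short proof of the form we need.

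**Theorem 1.** *In the sum-model with one layer, a given candidate is whp not electable. With two layers, whp every candidate is electable, even if the second layer must use a multiple of Borda.*

*Proof.* For $t=1$ the three models coincide, and the claim is a case of Theorem 2 below. Let $t=2$ and $d=m$. Every down-set of $[m]^2$ has the form $D=\{(x,y):y\le f(x)\}$ with $f\ge0$ nonincreasing. Under the rules $r_1=f$ and $r_2(y)=m-y$, exactly $N_D(c)$ voters accept $c$. It suffices to find a winning $D$ for a fixed $p$ with probability $1-O(m^{-2})$.

*Step 1: a Gaussian grid.* Put independent standard normal variables on $[q]^2$. Let $G_q\ge0$ be $1/q$ times their largest sum over a down-set, possibly empty, and let $\gamma_q=\mathbb EG_q$. We claim that $\gamma_q$ is unbounded over powers of two.

In $[2q]^2$, the lowest quadrant together with a down-set of each of the two adjacent quadrants forms a down-set. Hence
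$$G_{2q}\ge\max\{0,\ \xi+(G_q'+G_q'')/2\},$$
where $\xi\sim N(0,1/4)$ and the copies $G_q',G_q''$ of $G_q$ are independent. If $\gamma_q\le\Gamma$, then $(G_q'+G_q'')/2\le2\Gamma$ with probability at least $1/2$. Using $\max\{0,X\}=X+\max\{0,-X\}$, we get
$$\gamma_{2q}\ge\gamma_q+\tfrac12\,\mathbb E\max\{0,-\xi-2\Gamma\}.$$
The increment is a positive constant, so no bound $\Gamma$ holds for all powers of two. Fix $q=2^a$ with $\gamma_q>20$.

*Step 2: many incomparable rectangles.* Let $h=\lfloor\log_2m\rfloor-1$, and consider the integer rectangles
$$B_k=(2^k,2^{k+1}]\times(2^{h-k},2^{h-k+1}],\qquad a\le k\le h-a .$$
There are at least $L$ of them. Each contains in expectation $\nu=n2^h/m^2\ge n/(4m)$ points of $p$, so $\nu\to\infty$. Let $U$ be the smallest down-set containing all of them. Then $n\mu(U)\le4(h+1)\nu\le6\nu L$.

Divide each $B_k$ into $q\times q$ equal cells. Let $\mathcal D$ consist of all sets formed by $U\setminus\bigcup_kB_k$ together with a down-set of cells from each $B_k$. Points in different rectangles are incomparable, so a point of $U$ lying above a point of $B_k$ is itself in $B_k$. Therefore every member of $\mathcal D$ is a down-set. Also $|\mathcal D|\le2^{q^2(h+1)}=m^{O(1)}$.

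Let $\Psi=\max_{D\in\mathcal D}(N_D(p)-n\mu(D))$. The maximization is done separately in each rectangle, and the common part has mean zero. Since $\nu\to\infty$ and $\mu(B_k)\to0$, the centered cell counts of a rectangle, divided by $\sqrt\nu$, converge in law to independent $N(0,q^{-2})$ variables. By Fatou's lemma, each rectangle contributes at least $(\gamma_q-o(1))\sqrt\nu$ in expectation. Thus $\mathbb E\Psi\ge20L\sqrt\nu$. Now (T3), with $y=\mathbb E\Psi/2$, gives
$$\Pr(\Psi<10L\sqrt\nu)\le\exp\Big(-\frac{(\mathbb E\Psi)^2}{48\nu L+22\,\mathbb E\Psi}\Big)\le m^{-8}.$$

*Step 3: the rivals.* Condition on points of $p$ for which $\Psi\ge10L\sqrt\nu$ and the conclusion of Lemma 1 holds for $\mathcal D$. Let $D$ attain $\Psi$. For $c\neq p$, the count $N_D(c)$ is a sum of independent indicators with mean at most $n\mu(D)+o(\sqrt\nu)\le7\nu L$. To reach $N_D(p)$, it must exceed its mean by $9L\sqrt\nu$. By (T1), this has probability at most $m^{-5}$. Union bounds over $c$ and then over $p$ finish the proof. ∎

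### 3.2 Control with Max-Model and Min-Model

For $k\in[m]^t$, call $B_k=[k_1]\times\dots\times[k_t]$ a *box*, and write $\mu_k=\mu(B_k)$. In the min-model, the nonempty acceptance regions are exactly the boxes. In the max-model, the same holds for the rejection regions after reversing all votes, which preserves their distribution.

Put $\sigma=1$ for the min-model and $\sigma=-1$ for the max-model. Then $p$ is electable exactly when some box $B\ne[m]^t$ satisfies $\sigma N_B(p)>\sigma N_B(c)$ for all $c\ne p$.

There are $m^t$ boxes. The threshold arises because only about $L^t$ of them are essentially different.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Suppose that $t=1$, or that $n\le m^{O(1)}$ and $t\le(1-\varepsilon)L/\ln L$. In the max-model and in the min-model, a given candidate $p$ is whp not electable.*

*Proof.* Let $Y_k=N_{B_k}(p)/(n\mu_k)$ and $f_\mu(y)=nH(y\mu,\mu)$. We first show that whp
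$$f_{\mu_k}(Y_k)\le(1-\varepsilon/4)L\quad\text{for all $k$ with }\mu_k<1. \tag{1}$$

*Step 1: tiny boxes.* For $x$ uniform in $[m]$, we have $\mathbb E(x/m)^{-1/2}\le2$. By Markov's inequality, some point of $p$ has $\prod_j(x_i^j(p)/m)\le n^{-4}$ with probability at most $2^t/n=o(1)$. Otherwise, every box with $\mu_k\le n^{-4}$ has $Y_k=0$ and $f_{\mu_k}(0)=-n\ln(1-\mu_k)=o(1)$. For the remaining boxes, $S=\ln(1/\mu_k)$ satisfies
$$1/m\le S\le\min\{4\ln n,tL\}=O(L).$$

*Step 2: representatives.* Fix a small $\eta>0$. For a remaining box, let $w$ be the power of two with $w\le\min\{S,1\}<2w$. Round each $\ln(m/k_j)$ up to a multiple $a_j$ of $\eta w/(4t)$. Define the *representative* $k'$ by $k_j'=\lceil me^{-a_j}\rceil\le k_j$.

There are $O(L)$ values of $w$. The nonnegative integers $4ta_j/(\eta w)$ sum to $O(tL)$. So the number of representatives is at most $O(L)\cdot(O(L))^t\le m^{1-\varepsilon+o(1)}$.

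Put $\beta=1/\mu_k-1$ and $\beta'=1/\mu_{k'}-1$. Rounding increases $S$ by at most $\eta w/4$, so
$$0\le\frac{\beta'-\beta}{\beta}\le\frac{e^{\eta w/4}-1}{1-e^{-S}}\le\eta .$$
We claim that
$$f_{\mu_{k'}}(y)\ge(1-2\sqrt\eta)f_{\mu_k}(y)\qquad(0\le y\le1+\beta). \tag{2}$$
By Taylor's formula,
$$f_{\mu_k}(y)=\int_1^y\frac{n(y-z)}{z(1+\beta-z)}\,dz .$$
If $y\le1$, replacing $\beta$ by $\beta'$ multiplies the denominator by at most $1+\eta$. If $y>1$, the integrand is nonincreasing in $z$. So the first $1-\sqrt\eta$ fraction of $[1,y]$ carries at least that fraction of the integral. On this part $1+\beta-z\ge\sqrt\eta\,\beta$, and the replacement multiplies the denominator by at most $1+\sqrt\eta$. This proves (2).

*Step 3: a maximal inequality.* We follow Cairoli's argument [3]. Write
$$Y_k=\frac1n\sum_i\prod_j\frac m{k_j}\mathbf 1[x_i^j(p)\le k_j].$$
Condition on all layers other than $j$. As $k_j$ decreases, $Y_k$ is a martingale for the filtration generated by $\max\{x_i^j(p),k_j\}$, $i\in[n]$. Hence, for real $\theta$, the maximum of $e^{\theta Y_k/2}$ over any range of the other coordinates of $k$ is a submartingale. Applying Doob's $L^2$ inequality once per layer gives
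$$\mathbb E\max_{k\ge k'}e^{\theta Y_k}\le4^t\,\mathbb Ee^{\theta Y_{k'}}.$$
The Chernoff rate function of $Y_{k'}$ is $f_{\mu_{k'}}$. Optimizing $\theta$ for each tail therefore yields
$$\Pr\big(\exists k\ge k':f_{\mu_{k'}}(Y_k)\ge z\big)\le2\cdot4^te^{-z}.$$
Choose $\eta$ with $(1-2\sqrt\eta)(1-\varepsilon/4)\ge1-\varepsilon/2$, and take $z=(1-\varepsilon/2)L$. Since $4^t=m^{o(1)}$, a union bound over the representatives, together with (2), proves (1).

*Step 4: the rivals.* For a box $B$, let $\tau_B$ be the largest integer with $\Pr(\sigma N_B(c)\ge\tau_B)\ge m^{-1+\varepsilon/8}$. By (T2), no rival reaches $\tau_B$ with probability at most $\exp(-m^{\varepsilon/8}/2)$. There are at most $e^{L^2}$ boxes, so whp every box has a rival that reaches $\tau_B$.

On the other hand, $\Phi(-\sqrt{2(1-\varepsilon/4)L})\ge m^{-1+\varepsilon/8}$. So (1) and (T4) give $\sigma N_B(p)\le\tau_B$ for every box $B\neq[m]^t$. ∎

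Just above the threshold, the chair can elect every candidate.

**Theorem 3.** *Fix $\varepsilon>0$ and let $t\ge(1+\varepsilon)L/\ln L$. In the max-model and in the min-model, whp every candidate is electable.*

*Proof.* We may assume $t=\lceil(1+\varepsilon)L/\ln L\rceil$. We show that a fixed $p$ fails with probability $O(m^{-2})$.

*Step 1: nearly disjoint boxes.* Take a maximal set of vectors in the cube $[L/(4t),L/(2t)]^t$ with pairwise $\ell_1$-distance at least $\ln L$. The $\ell_1$-balls of radius $\ln L$ around them cover the cube, and each has volume $(2\ln L)^t/t!$. So there are at least $(L/(8e\ln L))^t=m^{1+\varepsilon-o(1)}$ vectors.

To each vector $a$ associate the box with $k_j=\lceil me^{-a_j}\rceil$. Rounding changes each $\ln k_j$ by at most $m^{-1/2}$. Hence $m^{-1/2}\le\mu_k\le2m^{-1/4}$, and the boxes of different vectors satisfy
$$\frac{\mu(B_k\cap B_{k'})}{\sqrt{\mu_k\mu_{k'}}}=\exp\Big(-\frac12\sum_j|\ln k_j-\ln k_j'|\Big)\le\frac2{\sqrt L}. \tag{3}$$
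For a large constant $h=h(\varepsilon)$, select disjoint groups $\mathcal B_1,\dots,\mathcal B_h$, each of $\lceil m^{1+\varepsilon/2}\rceil$ of these boxes. Put
$$Z_B(c)=\sigma\,\frac{N_B(c)-n\mu(B)}{\sqrt{n\mu(B)}},\qquad\Psi_u=\max_{B\in\mathcal B_u}Z_B(p).$$
Each voter contributes at most $m^{-1/4}$ in absolute value to $Z_B(c)$. Let $y=\sqrt{2(1+\varepsilon/3)L}$ and $y'=\sqrt{2(1+\varepsilon/4)L}$.

*Step 2: good boxes for $p$.* We combine a second-moment bound with concentration, as in Frieze [7]. By (T1), (T4) and Taylor expansion of $H$,
$$\Pr(Z_B(p)\ge y)=m^{-1-\varepsilon/3+o(1)}.$$
For $B\ne B'$, the variance of $Z_B(p)+Z_{B'}(p)$ is at most $2+o(1)$ by (3). So, by (T1), both variables reach $y$ with probability at most $m^{-2-2\varepsilon/3+o(1)}$.

The number of boxes of $\mathcal B_u$ that reach $y$ thus has mean $m^{\varepsilon/6+o(1)}$ and second moment at most $m^{\varepsilon/3+o(1)}$. By Cauchy–Schwarz, $\Pr(\Psi_u\ge y)\ge m^{-o(1)}$.

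By (T1) and a union bound, $\mathbb E\Psi_u=O(\sqrt L)$. If $\mathbb E\Psi_u\le y-\delta\sqrt L$ for a constant $\delta>0$, then (T3) would give $\Pr(\Psi_u\ge y)\le m^{-\delta^2/2+o(1)}$, a contradiction. Hence $\mathbb E\Psi_u\ge(1-o(1))y$.

The sum $\Psi=\sum_u\Psi_u$ is a maximum over $h$-tuples of boxes. By (3), each tuple has variance at most $h+o(1)$. For $h$ large enough, (T3) gives
$$\Pr(\Psi<hy')\le\exp\big(-(1-o(1))h(y-y')^2/2\big)\le m^{-2}.$$

*Step 3: the rivals.* Condition on points of $p$ for which $\Psi\ge hy'$ and the conclusion of Lemma 1 holds for $\bigcup_u\mathcal B_u$. Let $D_u$ attain $\Psi_u$. If $p$ wins under none of $D_1,\dots,D_h$, there are rivals $c_1,\dots,c_h$, not necessarily distinct, with
$$\sum_uZ_{D_u}(c_u)\ge hy'. \tag{4}$$
Fix such a tuple of rivals. The sum in (4) is a sum over conditionally independent voters, and its conditional mean is $o(1)$ by Lemma 1.

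For one voter, the conditional law of the points of one or two rivals is at most $(m/(m-2))^{2t}=1+o(1)$ times the uniform law. So each term of (4) has variance at most $1+o(1)$. The covariance of two terms is at most
$$(1+o(1))\frac{\max\{\mu(D_u\cap D_v),\,\mu(D_u)\mu(D_v)\}}{\sqrt{\mu(D_u)\mu(D_v)}}=o(1).$$
By (T1), event (4) has probability at most $m^{-h(1+\varepsilon/4)+o(1)}$. Summing over at most $m^h$ tuples gives at most $m^{-2}$ when $h>8/\varepsilon$. A union bound over $p$ finishes the proof. ∎

### 3.3 Control with Total Satisfaction

In this section $t$ is fixed. Let $W$ be the number of T-electable candidates, and put
$$\kappa_t=3(t/2)^{2/3}-t .$$
For $t=1,\dots,7$, its values are approximately $0.890,\ 1,\ 0.931,\ 0.762,\ 0.526,\ 0.240,\ -0.084$.

**Theorem 4.** *The following hold whp.*

1. *If $t=1$, then $W=m^{\kappa_1+o(1)}$.*
2. *If $t=2$, then $W=(1/2+o(1))m$.*
3. *If $t\in\{3,4,5\}$, then $m-W=m^{\kappa_t+o(1)}$.*
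4. *If $t=6$, then $m^{0.240}\le m-W\le m^{0.243}$.*
5. *If $t\ge7$, then $W=m$.*

*In particular, the probability that a given candidate is T-electable tends to $0$ for $t=1$, to $1/2$ for $t=2$, and to $1$ for $t\ge3$.*

*Proof.* Adding a constant to a rule does not change the winner. So we may identify assignments with the cone $\mathcal M$ of all $s=(s^1,\dots,s^t)\in\mathbb R^{mt}$ in which each $s^j$ is nonincreasing with sum zero. Define
$$Z_c(s)=\sqrt{m/n}\,\sum_{i,j}s^j(x_i^j(c)),\qquad R_c=\max\{Z_c(s):s\in\mathcal M,\ |s|\le1\}.$$
Both are nonincreasing in the positions of $c$. We show that the fate of $p$ is essentially decided by comparing $R_p^2$ with $2L$.

*Step 1: Gaussian approximation.* Fix $c$, and apply (T5) in each layer at the points $k/m$. This yields a standard Gaussian vector $g=(g^1,\dots,g^t)\in\mathbb R^{mt}$ with the following property. Except with probability $O(m^{-3})$, for all $j$ and $k$, the number
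$$\sqrt{m/n}\,\big(\#\{i:x_i^j(c)\le k\}-nk/m\big)$$
differs from the $k$-th partial sum of the centered vector $g^j$ by $O(\sqrt{m/n}\,\ln n)=O(1/L)$. Summing by parts and using $s^j(1)-s^j(m)\le2|s|$, we obtain
$$|Z_c(s)-\langle g,s\rangle|=O(|s|/L)\quad\text{for all }s\in\mathcal M. \tag{5}$$
On the same event, $R_c=\sqrt Q+O(1/L)$, where $Q$ is the squared norm of the projection of $g$ onto $\mathcal M$.

*Step 2: the law of $R_c$.* Statistics like $Q$ are well studied [1, 8], and we derive what we need from (T6). The variable $Q$ is a sum of independent variables, with mean $tL+O(1)$, variance $3tL+O(1)$, and third absolute central moments totalling $O(L)$. By Lyapunov's theorem and Step 1,
$$\Pr\big(R_c^2\ge2L+O(\ln L)\big)\to1/2\qquad(t=2). \tag{6}$$
For fixed $\theta<1/2$ and $u=(1-2\theta)^{-1/2}$,
$$\mathbb Ee^{\theta Q}=\prod_{k=2}^m\Big(1+\frac{u-1}k\Big)^t=\Theta\big(m^{t(u-1)}\big). \tag{7}$$
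The function $\theta\mapsto t(u-1)$ is smooth and steep. By the Gärtner–Ellis theorem [5], $Q/L$ satisfies a large deviation principle with speed $L$ and rate
$$J(a)=\sup_{\theta<1/2}\{\theta a-t(u-1)\}=\frac a2+t-\frac32a^{1/3}t^{2/3}\qquad(a>0).$$
This rate is convex, vanishes at $a=t$, and has $J(2)=1-\kappa_t$. Hence, for every sequence $a_m\to2$,
$$\begin{aligned}\Pr(R_c^2\ge a_mL)&=m^{\kappa_1-1+o(1)}&&(t=1),\\ \Pr(R_c^2<a_mL)&=m^{\kappa_t-1+o(1)}&&(3\le t\le6).\end{aligned} \tag{8}$$

*Step 3: a sufficient condition.* We claim that
$$\Pr(p\text{ is not T-electable}\mid p)\le\min\{1,2me^{-R_p^2/2}\}+2m^{-2}. \tag{9}$$
We may assume $R_p>0$. Let $s$ be a unit vector attaining $R_p$. Given $p$, a rival's score $Z_c(s)$ is a sum of independent terms, each bounded in absolute value by $\sqrt{m/n}\le L^{-2}$. Its mean is $-R_p/(m-1)\le0$, and its variance is at most $m/(m-1)$. By (T1), it reaches $z=\min\{R_p,\sqrt{6L}\}$ with probability at most $2e^{-z^2/2}$. A union bound gives (9).

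*Step 4: a necessary condition.* We claim that whp
$$\text{every T-electable }p\text{ has }R_p^2\ge2L-20\ln L. \tag{10}$$
We must rule out that the chair uses its $t(m-1)$ parameters to hold all rivals down. For this we use Maurey's sampling argument [15].

Let $u_k\in\mathbb R^m$ be the centered $k$-approval vector. Then $|u_k|\le w_k:=\sqrt{\min\{k,m-k\}}$. For a unit vector $s\in\mathcal M$, we have $s^j=\sum_{k<m}(s^j(k)-s^j(k+1))u_k$ with nonnegative coefficients. By Cauchy–Schwarz,
$$\sum_{k<m}(s^j(k)-s^j(k+1))w_k=\sum_{k\le m}s^j(k)(w_k-w_{k-1})\le\Big(2\sum_{k\le m}\frac1k\Big)^{1/2}.$$
So, for a constant $K$, the vector $s$ lies in the convex hull of the following set $\mathcal A\subset\mathcal M$: the zero vector, and the vectors $K\sqrt L\,u_k/|u_k|$ placed in a single layer. Note that $|\mathcal A|\le tm$.

By (5), Gaussian tails and a union bound, whp $|Z_c(a)|\le K'L$ for all $c\in C$ and $a\in\mathcal A$, where $K'$ is a constant. Fix such an election. Given $s$, draw $q=\lceil L^5\rceil$ independent elements of $\mathcal A$ with mean $s$, and let $s'$ be their average. Then $\mathbb E|s'-s|^2\le K^2L/q$. By Hoeffding's inequality, $|Z_c(s')-Z_c(s)|>2K'/L$ has probability at most $2m^{-2}$ for each $c$. Hence some outcome satisfies
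$$|s'|\ge1-1/L,\qquad\max_c|Z_c(s')-Z_c(s)|\le2K'/L. \tag{11}$$

All averages of $q$ elements of $\mathcal A$ form a deterministic set of size at most $(tm)^q=e^{O(L^6)}$. Put $z=\sqrt{2L-16\ln L}$. For each nonzero $s'$ in this set, (5) gives
$$\Pr(Z_c(s')>z|s'|)\ge\Phi(-z-O(1/L))-O(m^{-3})\ge L^7/m.$$
By (T2), no candidate exceeds $z|s'|$ with probability at most $e^{-L^7}$. So whp some candidate exceeds it for every such $s'$.

By (11), whp $\max_cZ_c(s)\ge(1-1/L)z-2K'/L$ for all unit $s\in\mathcal M$. If $p$ wins under $s$, then $R_p$ is at least this maximum. Squaring gives $R_p^2\ge z^2-O(1)$, which proves (10).

*Step 5: counting.* Let $W^+$ count the candidates with $R_c^2\ge2L-20\ln L$, and let $W^-$ count those with $R_c^2\ge2L+2\ln L$. By (10), whp $W\le W^+$.

Suppose $t\le2$. By (6) and (8), both counts have mean $m^{\kappa_1+o(1)}$ if $t=1$, and mean $(1/2+o(1))m$ if $t=2$. By (T2), they are concentrated. By (9), the expected number of candidates counted by $W^-$ that are not T-electable is $O(\mathbb EW^-/L)$. Markov's inequality gives $W\ge(1-o(1))W^-$ whp. This proves parts 1 and 2.

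For $3\le t\le6$, (8) and (T2) give $m-W\ge m-W^+=m^{\kappa_t+o(1)}$ whp. As $\kappa_6=0.2402\ldots$, this proves the lower bounds in parts 3 and 4.

For the upper bounds, use $\min\{1,x\}\le x^\lambda$ for $\lambda\in[0,1]$. On the event (5), either $R_p^2\ge Q-1$ or $R_p^2\ge6L$. So (9) and (7), with $\theta=-\lambda/2$, yield
$$\mathbb E(m-W)=O\big(m^{1+\lambda+t((1+\lambda)^{-1/2}-1)}+m^{-1}\big).$$
For $t\in\{3,4,5\}$, take $\lambda=(t/2)^{2/3}-1\in(0,1)$, which makes the first exponent $\kappa_t$. For $t\ge6$, take $\lambda=1$. The exponent is then $2-t(1-1/\sqrt2)$, which equals $0.2426\ldots$ for $t=6$ and is below $-0.05$ for $t\ge7$. Markov's inequality completes parts 3–5.

Finally, by symmetry, a given candidate is T-electable with probability $\mathbb EW/m$. ∎

## 4 Conclusion

We determined how many layers a chair needs to control a large random election by selecting scoring vectors. When accepting voters are counted, two layers suffice in the sum-model, while the max-model and the min-model with polynomially many voters withstand about $\ln m/\ln\ln m$ layers. When satisfactions are totalled, three layers put almost every candidate within reach, and seven are needed to reach all of them.

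Several questions remain. Our results are asymptotic, and the proof of Theorem 1 in particular needs very large $m$, so bounds for moderate $m$ would be useful. The exact exponent for six layers in Theorem 4 is open. It would also be interesting to treat smaller electorates, correlated layers, a quota $\alpha$ fixed in advance, and rules that must be normalized to a common range.
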